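# Momentum, Energy or a Bit: The Exact Reductions of Nonlinear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Which phenomena admit a simple causal explanation? Targeted Causal Reduction (TCR) looks for a few macroscopic causes that reproduce the effect of shift interventions on a simulator. Its existing guarantees prescribe a linear high-level model. We remove this restriction and classify the exact reductions of nonlinear models with additive Gaussian noise. The high-level mechanisms and interventions are arbitrary, with one real intervention parameter for each group of low-level shifts. Each group can then enter the reduction in only three ways: through a linear form, through the squared distance to an affine subspace, or through a single bit. No smoothness is required, only a steerability condition that holds automatically for maps built from arithmetic, exponentials, logarithms and branching. We deduce that every continuous target of this kind has a unique smallest exact explanation. Without steerability the classification fails completely: every continuous intervention map is a limit of intervention maps of exact reductions.

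## 1 INTRODUCTION

A high-level causal model is useful when its few variables respond to interventions as the detailed system does. Kekić, Schölkopf and Besserve (2024) turned this requirement into a learning method for simulators, called TCR. They determined its exact solutions for linear Gaussian systems and asked for more flexible reductions. Kekić et al. (2025) allowed nonlinear maps into a linear Gaussian high-level model. They proved that an exact solution is unique if it exists, and constructed a family of systems in which it does.

This leaves the basic question open. When a simulator has no exact reduction of the prescribed form, the fault may lie with the form. Would a richer high-level model, with other noise laws and other kinds of interventions, succeed?

Consider a mechanical system that receives noisy kicks, whose means we control. Three kinds of macroscopic variable respond to all these controls through a single number. A total *momentum* is Gaussian, and the controls shift its mean. An *energy*, meaning a sum of squares with equal weights in units of the noise, is noncentral chi-square, and the controls change its noncentrality. A *bit*, such as the well in which a ball comes to rest, is Bernoulli, and the controls change its probability. The last two lie outside the high-level classes used so far.

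In this paper, we prove that the list is complete (Theorem 3.4). From it we obtain the smallest number of causes that explains a given target, and show that these causes are identifiable (Theorem 3.5). We also show that the hypothesis of the classification cannot be removed (Theorem 3.6). Related work is discussed in App. A, and proofs are in App. C.

## 2 BACKGROUND

### 2.1 Low-level models

We consider a uniquely solvable structural causal model
$$\mathbf X:=\mathbf f(\mathbf X)+\mathbf U+\mathbf i .$$
The mechanism $\mathbf f$ is measurable and may have cycles. The $N$ components of $\mathbf U$ are independent nondegenerate Gaussians. The shift $\mathbf i$ ranges over a nonempty open set $\mathcal I$, which may be arbitrarily small.

The state $\mathbf X$ and the vector $\mathbf U+\mathbf i$ determine each other. After centring the noise and rescaling each coordinate, we write this vector as
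$$\mathbf W\sim\mathcal N(\mathbf i,I_N).$$
Any macroscopic variable $\tau(\mathbf X)$ is thus a Borel function $\varphi(\mathbf W)$. Additional deterministic state variables change nothing. The laws of $\mathbf W$ are mutually equivalent, so "almost surely" is unambiguous.

A real target $Y$ is generated from $\mathbf X$ and, possibly, independent noise of any law. We write $\kappa(\cdot\mid w)$ for its law given $\mathbf W=w$.

### 2.2 Causal model reductions

**Notation.** Blocks $\pi(1),\dots,\pi(n)$ partition $\{1,\dots,N\}$. We write $\mathbf W_k,\mathbf i_k$ for the subvectors on $\pi(k)$, and $\mathbf W_{-k}$ for the rest.

A *constructive intervention map* is $\omega(\mathbf i)=(\omega_1(\mathbf i_1),\dots,\omega_n(\mathbf i_n))$, where each $\omega_k$ is continuous and real valued.

**Definition 2.1.** A variable $\mathbf Z=\varphi(\mathbf W)\in\mathbb R^m$ is *exact for* $\omega$ if its law under $\mathbf i\in\mathcal I$ depends only on $\omega(\mathbf i)$.

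Every exact transformation (Rubenstein et al., 2017) with intervention map $\omega$ has this property, whatever its high-level graph, mechanisms, confounding or type of intervention.

**Definition 2.2.** An *exact $n$-cause TCR* consists of such an $\omega$ and real variables $Z_k=\varphi_k(\mathbf W)$ for which the law of $(Y,\mathbf Z)$ under every $\mathbf i\in\mathcal I$ is
$$K(dy\mid z)\prod_{k=1}^n Q_k^{(\omega_k(\mathbf i_k))}(dz_k).$$
The kernel $K$ and the families $Q_k^{(j)}$ are arbitrary.

This says that the divergence in the consistency loss of Kekić et al. (2024) vanishes throughout $\mathcal I$. We allow each cause to read all low-level variables.

## 3 THEORETICAL ANALYSIS

### 3.1 Elementary statistics and steerability

**Definition 3.1.** An *elementary statistic* on $\mathbb R^d$ is one of the following.

| Type | $q(w)$ | Law under the shift $x$ |
|---|---|---|
| momentum | $a\cdot w$, with $a$ a unit vector | $\mathcal N(q(x),1)$ |
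| energy | $\lVert\Pi(w-c)\rVert^2$, with $\Pi$ an orthogonal projection of rank $r\ge2$ | $\chi^2_r$ with noncentrality $q(x)$ |
| bit | $1_A(w)$ | Bernoulli |

We call momenta and energies *geometric*. The *support* of a geometric statistic is the set of coordinates on which it depends.

**Definition 3.2.** Let $\psi:\mathbb R^d\to\mathbb R^m$ be Borel, and let $Q_x$ be its law under $\mathcal N(x,I_d)$. We call $\psi$ *steerable* if at least one of the following holds.

- **(S1)** There are a set $B$ with $Q_0(B)>0$, a number $\delta>0$ and shifts with $|x_n|\to\infty$ such that $Q_{x_n}(B)\le e^{-\delta|x_n|^2}$.
- **(S2)** There are sets $B_n$ and shifts $x_n$ such that $Q_0(B_n)\to0$ and $\inf_n Q_{x_n}(B_n)>0$.

In words, strong interventions can suppress some possible outcome, or can make very rare outcomes common. These shifts need not belong to $\mathcal I$.

We call a map *definable* if it is definable in an o-minimal expansion of the real field. By Wilkie (1996), this includes every finite composition of arithmetic operations, roots, exponentials, logarithms and comparisons. Examples are explicit numerical schemes with algebraic forces, followed by ReLU, tanh or softplus networks.

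**Proposition 3.3.** A map is steerable if its laws $(Q_x)$ are not tight. It is also steerable if it is definable and not almost everywhere constant.

### 3.2 Classification of exact reductions

**Theorem 3.4 (Classification).** *Let $\mathbf Z=\varphi(\mathbf W)$ be exact for a constructive intervention map. For each block $k$ on which $\mathbf Z$ depends, assume that $\varphi(\cdot,w_{-k})$ is steerable for a non-null set of $w_{-k}$. This assumption holds whenever $\varphi$ is definable. Then there are elementary statistics $q_k$ and a Borel function $h$ such that*
$$\mathbf Z=h\big(q_1(\mathbf W_1),\dots,q_n(\mathbf W_n)\big)\quad\text{almost surely.}$$
*Conversely, every variable of this form is exact on $\mathbb R^N$ for a constructive intervention map with the same blocks.*

With one block, a steerable exact variable taking at least three values must therefore be constant on parallel hyperplanes, concentric spheres or coaxial round cylinders. Even ellipsoids are impossible. In general, the high-level distributions are images of products of the three families in Definition 3.1. No other high-level class produces further exact solutions.

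### 3.3 Identifiability results

With $K$ unrestricted, $\mathbf Z=\mathbf W$ is always an exact $N$-cause TCR. The question is how few causes suffice.

**Theorem 3.5 (Smallest explanation).** *Suppose that the law of $Y$ depends on $\mathbf i$. There are geometric statistics $q_1^*,\dots,q_{n^*}^*$ with disjoint supports and the following properties.*

1. *The causes $q_k^*(\mathbf W)$ form an exact TCR.*
2. *Take any exact $n$-cause TCR. Assume either that (a) $Y$ is a continuous definable function of $\mathbf W$, or that (b) every cause is steerable and is not concentrated on two values. Then $n\ge n^*$. If $n=n^*$, then after a permutation each $Z_k$ is almost surely a function of $q_k^*(\mathbf W)$.*

Under (a), the competing causes need only be measurable.

The statistics are read from the target's response functions $G_B(\mathbf i)=P^{(\mathbf i)}(Y\in B)$. Let $R$ be the set of coordinates on which some $G_B$ depends. Call $S\subseteq R$ a *module* if all the $G_B$ depend on $\mathbf i_S$ only through one geometric statistic with support $S$. We prove that the maximal modules partition $R$. Their statistics are the $q_k^*$.

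For a linear Gaussian model with a linear target, $n^*=1$ and $q_1^*$ is the one-cause solution of Kekić et al. (2024).

### 3.4 Loss of rigidity without steerability

**Theorem 3.6 (Flexibility).** *Let $d\ge2$ and $m\ge3$. Let $\omega_0$ be a continuous function on a closed ball $D\subset\mathbb R^d$, and let $\varepsilon>0$. There are a Borel map $\varphi:\mathbb R^d\to\{1,\dots,m\}$ and real-analytic maps $\omega:\mathbb R^d\to\mathbb R$ and $p:\mathbb R\to\mathbb R^m$ such that:*

1. *for every $x\in\mathbb R^d$, the law of $\varphi$ under $\mathcal N(x,I_d)$ is $p(\omega(x))$, and all its entries are positive;*
2. *$|\omega-\omega_0|<\varepsilon$ on $D$, and $p$ is injective on $\omega(D)$.*

*In particular, some exact one-block variables are not functions of an elementary statistic.*

## 4 EXAMPLES

### 4.1 Kicked oscillator

Let $a_t=e^{\mathrm i\theta}a_{t-1}+W_t$, with $a_0=0$ and $0<\theta<\pi$. Take the final energy $Y=|a_N|^2$, with $N\ge2$. This is a quadratic form of rank two in $\mathbf W$, with nonzero eigenvalues
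$$\tfrac12\Big(N\pm\Big|\sum_{t=0}^{N-1}e^{2\mathrm i\theta t}\Big|\Big).$$
It is a function of a geometric statistic exactly when these eigenvalues agree. By Theorem 3.5, one cause suffices if and only if $N\theta\in\pi\mathbb Z$, that is, when the run lasts a whole number of half periods.

### 4.2 Double well

Let $X_t=b(X_{t-1})+\sigma W_t$, with $X_0$ fixed, $\sigma,\Delta>0$ and $b(x)=x-\Delta(4x^3-8x)$. This is the Euler scheme for overdamped motion in the potential used by Kekić et al. (2024).

The target $1\{X_N>0\}$ is a bit, so it has an exact one-cause reduction. The target $Y=X_N$ admits no compression at all. Indeed, if $s<t$ belong to a module with statistic $q$, then $\partial_sY\,\partial_tq=\partial_tY\,\partial_sq$. The chain rule gives
$$\partial_sq=\partial_tq\prod_{r=s}^{t-1}b'(X_r).$$
The left side has degree at most one and the right side has degree at least two. All modules are therefore singletons, and $n^*=N$. Every exact TCR of the final position needs one cause per time step, whatever its maps and its high-level model.

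## 5 DISCUSSION

For definable maps, exact compression beyond a bit requires a translational or rotational symmetry in the noise coordinates. This determines which high-level families an exact method needs, and it makes the number of causes an invariant of the simulator and its continuous target.

**Limitations and future work.** We use Gaussian noise on the shifted equations, an open set of interventions, and one real parameter per block. Causes may not read unintervened noise. Periodic macroscopic variables are not steerable and are not covered by Theorem 3.4. The results concern exact consistency and give no quantitative lower bound on the loss of an approximate reduction.

# Supplementary Material

## A SUPPLEMENTAL RELATED WORK

Exact transformations are due to Rubenstein et al. (2017), and constructive abstractions to Beckers and Halpern (2019). Massidda et al. (2024) characterize linear abstractions between linear models. The TCR results of Kekić et al. (2024, 2025) fix the form of the high-level mechanism and interventions. Here that form is a conclusion.

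The closest statistical work concerns Linnik's *verifiable functions*. These are functions of normal parameters through which the power of some nontrivial test factors (Palamodov, 1967, 1968). The 1967 note treats polynomials. Step 3 and the exclusion of indefinite and parabolic quadratics in Step 4 of App. C.2 belong to that setting, and we claim no priority for them. Our intervention map is unknown and only continuous, so polynomiality has to be proved, and Theorem 3.6 shows that it can fail.

Hyperplanes, spheres and cylinders also arise as level sets of solutions of the heat equation that stay fixed over an interval of times (Magnanini and Marini, 2015). Our hypothesis involves a single noise variance, hence a single time, so no time derivative is available.

Sutter et al. (2025) show that unrestricted alignment maps can make abstraction of neural networks vacuous. Theorem 3.6 is a phenomenon of a similar kind for intervention maps. Its proof uses the Baire category form of convex integration, as presented by De Lellis and Székelyhidi (2009). The ingredient specific to our problem is Lemma C.2.

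## B SUPPLEMENTAL BACKGROUND

### B.1 Gaussian smoothing

Let $\gamma=\mathcal N(0,I_d)$, and extend the dot product bilinearly to $\mathbb C^d$. For bounded $f$, the Segal–Bargmann transform (Bargmann, 1961) is
$$Tf(z)=\int f(w)\,e^{w\cdot z-z\cdot z/2}\,d\gamma(w).$$
For real $x$, $Tf(x)$ is the mean of $f$ under the shift $x$. We use the following facts, stated for $|f|\le1$.

**(T1)** $Tf$ is entire, $|Tf(x+\mathrm iy)|\le e^{|y|^2/2}$, and $\nabla Tf$ is bounded on $\mathbb R^d$.

**(T2)** If $f$ has coefficients $c_\alpha$ in the orthonormal Hermite basis, then $Tf=\sum c_\alpha z^\alpha/\sqrt{\alpha!}$. Thus $T$ is injective. It commutes with Euclidean motions.

**(T3)** If $f$ is an indicator and $x$ is real, then $|Tf(x+z)|\le Tf(x)^{1/2}e^{|z|^2/2}$, by Cauchy–Schwarz.

**(T4)** If $|Tf(\mathrm iy)|\le Ce^{\theta|y|^2/2}$ with $\theta<1$, then $f$ has a continuous version. Indeed, the Fourier transform $e^{-|y|^2/2}Tf(\mathrm iy)$ of $f\gamma$ is then integrable.

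Call $F$ and $G$ *dependent* if $dF\wedge dG\equiv0$. For entire functions it suffices to check this on an open subset of $\mathbb R^d$. Two entire functions dependent on the same nonconstant entire function are dependent on each other.

**(T5)** For geometric $q$, the functions $Tf$ and $q$ are dependent if and only if $f$ is a.e. a function of $q$. This follows from (T2), because the level sets of $q$ are connected and are the orbits of a group of Euclidean motions. The same holds in a subset of the variables, with the others as parameters.

**Lemma B.1.** Two entire functions that are real on $\mathbb R^d$, and are functions of the same continuous real function $\omega$ on an open subset of $\mathbb R^d$, are dependent.

*Proof.* Otherwise the pair is injective on a small two-dimensional disc in that set, and hence so is $\omega$. A disc has no continuous injection into $\mathbb R$. ∎

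### B.2 Classical results

Write $M(r,F)=\max_{|z|\le r}|F(z)|$.

**Common factors** (Eremenko and Rubel, 1996). For any family of pairwise dependent nonconstant entire functions on $\mathbb C^d$, there is an entire $\Phi$ such that each member equals $a\circ\Phi$, with $a$ holomorphic on $\Phi(\mathbb C^d)$. We may take every $a$ entire: by Picard's theorem $\Phi$ omits at most one value $c$, and if it does we replace it by $\log(\Phi-c)$.

**Pólya's inequality** (Pólya, 1926). There is an absolute $c>0$ such that entire $a$ and $\Phi$ with $\Phi(0)=0$ satisfy $M(2r,a\circ\Phi)\ge M(cM(r,\Phi),a)$. The case of several variables follows by restricting to complex lines.

**Wiman's theorem** (Boas, 1954, Ch. 3). A nonconstant entire function $a$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|u|=r}|a(u)|=\infty$.

**Levi-Civita–Segre theorem** (Segre, 1938). If $|\nabla G|^2$ and $\Delta G$ are functions of a smooth $G$ near a regular point, then its level sets there are pieces of the level sets of one geometric statistic.

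## C PROOF OF MAIN TEXT RESULTS

### C.1 Proof of Proposition 3.3

If the laws are not tight, (S2) holds with $B_n=\{|z|>n\}$.

Let $\psi$ be definable and not a.e. constant. Choose a half-space whose preimage $A$ is neither null nor conull. By o-minimality, each ray from the origin eventually stays in $A$ or in $A^c$, beyond a radius that is a definable function of its direction. By cell decomposition (van den Dries, 1998), there is an open set of directions on which this radius is bounded and the alternative is the same. So one of $A$ and $A^c$ misses a truncated open cone. Along a ray inside the cone, the distance from $x$ to that set is at least $c|x|$ for large $x$. The Gaussian tail bound gives (S1). ∎

### C.2 Proof of Theorem 3.4

The main step concerns a single block.

**Proposition C.1.** *Let $\mathcal F$ be a family of indicator functions on $\mathbb R^d$ with pairwise dependent transforms. Suppose that $1$ and $\mathcal F$ span a subspace of $L^2(\gamma)$ of dimension at least three. Suppose also that, for some steerable $\psi$, the family contains $1_B\circ\psi$ for every Borel $B$. Then all members of $\mathcal F$ are a.e. functions of one geometric statistic.*

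*Proof.*

**Overview.** Write $Tf=a_f\circ\Phi$ for $f\in\mathcal F$, with $a_f$ and $\Phi$ entire and $\Phi(0)=0$. We show that $\Phi$ is a polynomial, then that it has degree at most two, and finally that its level sets are flat or round.

**Step 1: some $a_f$ is transcendental.** Choose $f,g\in\mathcal F$ with $1,f,g$ linearly independent. Suppose that $a_f$ and $a_g$ are polynomials, and let $k\ge1$ be the larger degree. By (T1),
$$|\Phi(x+\mathrm iy)|^k\le Ce^{|y|^2/2}.$$
Some combination $\alpha a_f+\beta a_g$ with $(\alpha,\beta)\ne0$ has degree at most $k-1$. Therefore
$$|T(\alpha f+\beta g)(\mathrm iy)|\le C'e^{(1-1/k)|y|^2/2}.$$
By (T4), $\alpha f+\beta g$ has a continuous version. It takes finitely many values, so it is constant. This contradicts linear independence.

**Step 2: $\Phi$ is a polynomial.** Pólya's inequality and (T1) give
$$M\big(cM(r,\Phi),a_f\big)\le e^{2r^2}\qquad(f\in\mathcal F).\tag{1}$$
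A transcendental $a_f$ satisfies $\log M(r,a_f)/\log r\to\infty$. Hence Step 1 yields
$$\log M(r,\Phi)=o(r^2).\tag{2}$$

Suppose that $\Phi$ is transcendental. Then $M(r,\Phi)$ eventually exceeds every power of $r$, so (1) shows that every $a_f$ has order zero. For nonconstant $a_f$, Wiman's theorem gives a circle $|u|=R_f$ on which $|a_f|>1$. Consequently,
$$|\Phi|<R_f\ \text{ on every connected set that contains }0\text{ and on which }|Tf|\le1.\tag{3}$$
In particular, $\Phi$ is bounded on $\mathbb R^d$. We contradict each form of steerability.

*Case (S2).* Pass to a subsequence along which $\Phi(x_n)$ converges. Then $Q_{x_n}(B)=a_{1_B\circ\psi}(\Phi(x_n))$ converges for every $B$. Each $Q_{x_n}$ is absolutely continuous with respect to $Q_0$. By the Vitali–Hahn–Saks theorem, this holds uniformly in $n$. Thus $Q_{x_n}(B_n)\to0$, a contradiction.

*Case (S1).* Let $f=1_B\circ\psi$, which is nonconstant. Put $r_n=|x_n|$ and $\epsilon=\sqrt{\delta/2}$, where we may assume $\delta<1$. By (T3), $|Tf|\le e^{-\delta r_n^2/4}$ on the complex ball with centre $x_n$ and radius $\epsilon r_n$. By (3), $|\Phi|<R_f$ on this ball.

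Let $b$ be the monic polynomial having the same zeros as $a_f$ in $|u|\le R_f$, with multiplicities. Then $|b|\le C|a_f|$ on that disc. The entire function $H=b\circ\Phi$ is not identically zero. It is at most $Ce^{-\delta r_n^2/4}$ in modulus on the ball above. By (2), it is at most $e^{o(r_n^2)}$ on the concentric ball of radius $4r_n$.

Apply Hadamard's three-circles theorem on the complex lines through $x_n$. With $\vartheta=\log2/\log(4/\epsilon)$, it gives
$$\log\max_{|z-x_n|\le2r_n}|H(z)|\le-\vartheta\delta r_n^2/4+o(r_n^2).$$
These balls contain $\{|z|\le r_n\}$, so $H\equiv0$, a contradiction.

**Step 3: $\Phi$ has degree at most two.** From now on fix a nonconstant $f\in\mathcal F$ and write $F=Tf=a\circ\Phi$. Suppose that $k=\deg\Phi\ge3$. Choose a real unit vector $e$ for which $P(\zeta)=\Phi(\zeta e)$ has degree $k$. Then $g=a\circ P$ is nonconstant and
$$|g(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2}.$$

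Near infinity, $P$ is a constant times the $k$-th power of a univalent function $\zeta+O(1)$. So for each $k$-th root of unity $\eta$ and each large $\zeta$, there is $\zeta'=\eta\zeta+O(1)$ with $P(\zeta')=P(\zeta)$. It follows that $g$ is bounded on all the lines $\eta^{-1}\mathbb R$.

If $k\ne4$, these lines cut the plane into sectors of opening less than $\pi/2$. Since $g$ has order at most two, the Phragmén–Lindelöf principle makes it bounded.

If $k=4$, let $C\ge1$ bound $|g|$ on the two axes. In the first quadrant, with $\zeta=s+\mathrm it$ and $\epsilon>0$,
$$|g(\zeta)e^{\mathrm i\epsilon\zeta^2}|\le e^{t^2/2-2\epsilon st}.$$
This is at most one on the ray $t=\epsilon s$. Phragmén–Lindelöf in the two resulting sectors bounds the left side by $C$ in the quadrant. Let $\epsilon\to0$, and treat the other quadrants likewise.

In both cases Liouville's theorem gives a contradiction.

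**Step 4: the level sets are flat or round.** On $\mathbb R^d$ the vector $\nabla F=a'(\Phi)\nabla\Phi$ is real. Hence $F$ is dependent on the real and imaginary parts of the polynomial $\Phi|_{\mathbb R^d}$. Let $q$ be one that is nonconstant. After a Euclidean motion and the removal of a constant,
$$q(x)=\sum_l\alpha_lx_l^2+\beta x_d,\qquad\alpha_d\beta=0.$$
If all $\alpha_l$ vanish, $F$ is dependent on a momentum. Otherwise, order the coordinates so that $|\alpha_1|$ is largest.

Suppose that $\beta\ne0$. Then $\beta\,\partial_1F=2\alpha_1x_1\partial_dF$. Differentiating in $x_d$ shows that $\partial_dF$ is constant on the integral curves of $\beta\partial_1-2\alpha_1x_1\partial_d$. On each curve $x_1$ is unbounded, while $x_1\partial_dF$ is bounded by (T1). So $\partial_dF=0$, and dependence on $q$ forces $\nabla F=0$. This is impossible.

Thus $\beta=0$. For $l\ne1$, put $\rho=\alpha_l/\alpha_1\in[-1,1]$. Then
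$$x_1\partial_lF=\rho\,x_l\partial_1F.\tag{4}$$
We claim that $\partial_lF\equiv0$ unless $\rho=1$.

If $\rho=-1$, then $F$ is invariant under the linear maps $L_s$ that multiply $e_1\pm e_l$ by $e^{\pm s}$ and fix the other basis vectors. So
$$\partial_{e_1\pm e_l}F(x)=e^{\pm s}(\partial_{e_1\pm e_l}F)(L_sx).$$
Let $s\to\mp\infty$. Both derivatives vanish by (T1), and hence so does $\partial_lF$.

If $|\rho|<1$, we use that $f$ is an indicator. Write $c_{j,k}$ for its Hermite coefficients, where $j$ and $k$ are the degrees in $x_1$ and $x_l$. The other indices are suppressed, and sums include them. Comparing coefficients in (4) by (T2) gives
$$\frac{k+2}{k+1}\,c_{j,k+2}^2=\rho^2\,\frac{j+2}{j+1}\,c_{j+2,k}^2 .$$
Iterate, using $(j+2t+2)/(j+2t+1)\le(t+2)/(t+1)$, to obtain
$$c_{j,k+2n}^2\le(n+1)\rho^{2n}c_{j+2n,k}^2 .$$
Applying this with $k\in\{0,1\}$ yields
$$\sum_{j,k}k\,c_{j,k}^2\le\|f\|_{L^2(\gamma)}^2\sum_{n\ge0}(2n+1)(n+1)\rho^{2n}<\infty .$$
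So the weak derivative $\partial_lf$ belongs to $L^2(\gamma)$. A version of $f$ is then absolutely continuous on almost every line parallel to $e_l$. An indicator with this property is constant on those lines. This proves the claim.

By (4), $\partial_1F\not\equiv0$, since $F$ is nonconstant. The claim and (4) now force $\alpha_l\in\{0,\alpha_1\}$ for every $l$. Thus $F$ is dependent on an energy or, if only $\alpha_1$ is nonzero, on the momentum $x_1$.

All other transforms are dependent on $F$, and hence on the same geometric statistic. Property (T5) completes the proof. ∎

**Passing to several blocks.** Fix $k$. Write $\mathbf i=(x,v)$ with $x=\mathbf i_k$, and choose an open box $\mathcal I_k\times\mathcal I_{-k}\subseteq\mathcal I$. Put
$$F_B(x,v)=P^{(x,v)}(\mathbf Z\in B),\qquad f_{B,w}=1_B\circ\varphi(\cdot,w).$$
If all $F_B(\cdot,v)$ with $v\in\mathcal I_{-k}$ are constant, analyticity and (T2) show that $\mathbf Z$ does not depend on $\mathbf W_k$. We then take $q_k$ to be a constant bit.

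Otherwise fix a nonconstant one, $F_0$. Lemma B.1 and analyticity give $dF_0\wedge d_xF_B=0$ for all $x$, $v$ and $B$. For fixed $x$, this expression is the transform in $v$ of the bounded function
$$w\mapsto dF_0(x)\wedge dTf_{B,w}(x).$$
By (T2), that function vanishes a.e.

Let $x$ range over a countable dense set and $B$ over a countable generating algebra. We obtain a conull set $\mathcal W$ of values of $w$ on which all these functions vanish. The identity extends to all $x$ by continuity, and to all Borel $B$ by countable additivity in $B$. Thus
$$\mathcal F=\{f_{B,w}:w\in\mathcal W,\ B\text{ Borel}\}$$
has pairwise dependent transforms. By assumption, some $w\in\mathcal W$ gives a steerable map.

If $1$ and $\mathcal F$ span at most two dimensions, all members of $\mathcal F$ are functions of one bit. Otherwise Proposition C.1 applies. In either case there is an elementary $q_k$ such that every $1_B(\mathbf Z)$ is fixed by $\mathbb E[\,\cdot\mid q_k(\mathbf W_k),\mathbf W_{-k}]$, taken under $\mathbf i=0$.

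These operators act on different independent blocks, so their product is $\mathbb E[\,\cdot\mid q_1(\mathbf W_1),\dots,q_n(\mathbf W_n)]$. This proves the representation.

If $\varphi$ is definable, so is each $\varphi(\cdot,w)$, and Proposition 3.3 supplies the steerability assumption. The converse follows from the independence of the blocks and the table in Definition 3.1. ∎

### C.3 Proof of Theorem 3.5

We have $G_B=T\kappa(B\mid\cdot)$. A *slice on $S$* is a function obtained from some $G_B$ by fixing the coordinates outside $S$.

**Part 1: the union of two overlapping modules is a module.** Let $S$ and $S'$ be modules with statistics $q$ and $q'$. Let $l\in S\cap S'$ and $V=S\cup S'$.

Consider the infinitesimal Euclidean motions of $\mathbb R^S$ that preserve $q$, and those of $\mathbb R^{S'}$ that preserve $q'$. As vector fields on $\mathbb R^V$, they annihilate every slice on $V$. Wherever $\partial_lq\,\partial_lq'\ne0$, they span $\mathbb R^V$ together with $e_l$. Any two entire functions annihilated by these fields are therefore dependent.

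Take a nonconstant slice $G$ on $V$. The fields generate isometries, so they also annihilate $|\nabla G|^2$ and $\Delta G$. Near a regular point these are thus functions of $G$. By the Levi-Civita–Segre theorem and analyticity, $G$ is dependent on a geometric statistic $q''$. So is every other slice on $V$. Each coordinate of $V$ affects some slice, so $q''$ has support $V$.

**Part 2: existence.** Every singleton in $R$ is a module. By Part 1, the maximal modules $S_1^*,\dots,S_{n^*}^*$ partition $R$. Let $q_k^*$ be their statistics.

By (T2) and (T5), each $\kappa(B\mid\cdot)$ is a.e. a function of $(q_1^*,\dots,q_{n^*}^*)$. Hence the conditional law of $Y$ given these statistics is one kernel $K$ for all interventions. The statistics are independent, and the law of $q_k^*(\mathbf W)$ depends only on $\omega_k=q_k^*(\mathbf i)$. Adding the coordinates outside $R$ to any block gives an exact TCR.

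**Part 3: minimality and uniqueness.** Take an exact TCR. The law of $Z_k$ depends only on $\mathbf i_k$, so $Z_k$ is a function of $\mathbf W_k$ by analyticity and (T2). Call a block *active* if it meets $R$. We claim that each active block has a geometric statistic $q_k$ such that $Z_k$ and all slices on $\pi(k)$ are functions of $q_k$.

Under (b), Theorem 3.4 with one block gives $Z_k=h_k(q_k(\mathbf W_k))$, where $q_k$ is not a bit. Exactness and analyticity give $G_B=T[K(B\mid\varphi_1,\dots,\varphi_n)]$. The claim follows from (T5).

Under (a), apply Theorem 3.4 to $Y$ itself, which is exact for $\omega$. A continuous function on $\mathbb R^d$ with at most two essential values is constant. So the statistic $q_k$ of an active block is not a bit, and the slices on $\pi(k)$ are functions of $q_k$ by (T5). By analyticity, we can choose a nonconstant slice whose fixed coordinates lie in $\mathcal I_{-k}$. By Lemma B.1 it is dependent on every function $\mathbf i_k\mapsto P^{(\mathbf i)}(Z_k\in C)$. These are therefore dependent on $q_k$, and (T5) proves the claim.

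A nonconstant slice on $\pi(k)$ has gradient a nonzero multiple of $\nabla q_k$ on a dense open set. Hence $q_k$ has support $\pi(k)\cap R$, and this set is a module. These modules partition $R$ and refine the maximal ones, so $n\ge n^*$.

If $n=n^*$, all blocks are active and the two partitions of $R$ agree. After a permutation, $q_k$ and $q_k^*$ are dependent on the same nonconstant slice. By (T5), $Z_k$ is a function of $q_k^*(\mathbf W)$. ∎

### C.4 Proof of Theorem 3.6

**Overview.** We start with a randomized macroscopic variable that is exact. We then remove its randomness by fast oscillations, each of which preserves exactness.

**Preliminaries.** Let $\mathcal B$ be the algebra of functions $F(z)=\int e^{\mathrm i\zeta\cdot z}d\mu(\zeta)$, with $\mu$ a compactly supported complex measure on $\mathbb R^d$. The transform $T$ multiplies $\mu$ by $e^{-|\zeta|^2/2}$. It is thus invertible on $\mathcal B$, and
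$$\sup_{\mathbb R^d}|T^{-1}F|\le\|F\|_*:=\int e^{|\zeta|^2/2}d|\mu|(\zeta).$$

A *triple* $(f,\omega,p)$ consists of a function $\omega\in\mathcal B$ that is real on $\mathbb R^d$, a real polynomial map $p:\mathbb R\to\mathbb R^m$ whose components sum to one, and $f=T^{-1}(p\circ\omega)$. It is *strict* if all components of $f$ have positive infimum on $\mathbb R^d$.

**Lemma C.2.** *Let $(f,\omega,p)$ be a triple. Let $v\in\mathbb R^m$ have zero sum, and let $A(w)=e^{-|w-w_0|^2/(2s)}$ with $s>0$. There are triples $(f_n,\omega_n,p_n)$ and vectors $y_n$, with $|y_n|\to\infty$, such that $\omega_n\to\omega$ and $p_n\to p$ locally uniformly on $\mathbb C^d$ and $\mathbb C$, and*
$$\sup_{w\in\mathbb R^d}\big|f_n(w)-f(w)-vA(w)\cos(y_n\cdot(w-w_0))\big|\to0 .$$

*Proof.* Translate so that $w_0=0$. Fix $k>\deg p$. Adding $\delta vu^k$ to $p(u)$ changes $f$ uniformly, and $p$ locally uniformly, by $O(\delta)$. By a diagonal argument, we may thus assume that $p$ has leading term $\delta vu^k$ with $\delta>0$.

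For $y\in\mathbb R^d$, put $\sigma=1/(1+s)$ and $y'=(1-\sigma)y$. Completing the square shows that $T(Ae^{\mathrm iy\cdot w})$ is the Fourier transform of the measure
$$M\,\mathcal N(y',\sigma I),\qquad M=(1-\sigma)^{d/2}\exp\Big(-\frac{|y'|^2}{2(1-\sigma)}\Big).$$
This measure is the $k$-fold convolution of $\nu=M^{1/k}\mathcal N(y'/k,\sigma I/k)$.

Let $E\in\mathcal B$ be the Fourier transform of $\nu$ restricted to a ball, and put $\bar E(z)=E(-z)$. Since $\sigma<1$, dominated convergence lets us choose the ball so large that $T^{-1}(E^k)$ is uniformly within $1/|y|$ of $Ae^{\mathrm iy\cdot w}$. Define
$$\omega'=\omega+(2\delta)^{-1/k}(E+\bar E).$$
This function is real on $\mathbb R^d$. It tends to $\omega$ locally uniformly as $|y|\to\infty$, because
$$|E(z)|^k\le M\exp\big(|y'||\operatorname{Im}z|+\sigma|\operatorname{Im}z|^2/2\big).$$

The difference $p\circ\omega'-p\circ\omega$ equals $\tfrac12v(E^k+\bar E^k)$ plus a fixed linear combination of monomials $\omega^jE^a\bar E^b$, where $1\le a+b\le k$ and $(a,b)\notin\{(k,0),(0,k)\}$. For such a monomial, put $t=(a+b)/k$ and $\theta=(a-b)/k$. Then $\theta^2<t$.

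The measure of $E^a\bar E^b$ is at most $M^t\mathcal N(\theta y',t\sigma I)$. The measure of $\omega^j$ is supported in a ball of some fixed radius $L$. A Gaussian integral therefore gives
$$\|\omega^jE^a\bar E^b\|_*\le CM^t\exp\frac{(L+|\theta||y'|)^2}{2(1-t\sigma)}\le C\exp\frac{(L+|\theta||y'|)^2-t|y'|^2}{2(1-\sigma)},$$
with $C$ independent of $y$. This tends to zero as $|y|\to\infty$. Only $vA\cos(y\cdot w)$ survives after applying $T^{-1}$. ∎

**The Baire space.** Give the measurable functions from $\mathbb R^d$ to the probability simplex the weak topology of $L^2(\gamma)$, in which they form a compact metrizable set. Give entire maps the topology of locally uniform convergence. Let $\mathcal X$ be the closure of the strict triples in the product topology. It is completely metrizable, and all its elements satisfy $Tf=p\circ\omega$.

The functional $J=\|f\|_{L^2(\gamma)}^2$ is a pointwise limit of continuous functions on $\mathcal X$, namely finite sums of squared Hermite coefficients. By Baire's theorem its points of continuity are dense.

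**At a point of continuity, $f$ is a.e. a vertex.** Suppose otherwise. Then there are $l\ne l'$, $\eta>0$ and $r>0$ such that $\{|w|\le r:f_l,f_{l'}\ge3\eta\}$ has Lebesgue measure greater than $\eta$.

Weak convergence together with convergence of $J$ is strong convergence. So for every strict triple $(g,\tilde\omega,\tilde p)$ close enough to our point, the compact set
$$C=\{|w|\le r:g_l,g_{l'}\ge2\eta\}$$
has measure at least $\eta$. Fix such a triple.

For small $\ell>0$, let $w_j$ be the points of $\ell\mathbb Z^d$ whose lattice cells meet $C$. There are at least $\eta\ell^{-d}$ of them. Put $A_j(w)=e^{-|w-w_j|^2/(2\ell^2)}$. The sum $\sum_jA_j$ is bounded by a constant $c_d$. As $\ell\to0$, it tends to zero uniformly outside any neighbourhood of $C$.

Set $v=(\eta/c_d)(e_l-e_{l'})$. We have $g_l,g_{l'}\ge3\eta/2$ near $C$, and the triple is strict. So for small $\ell$, all components of $g+v\sum_jA_j\theta_j$ have a positive lower bound, uniformly over functions $|\theta_j|\le1$.

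Apply Lemma C.2 to the finitely many $A_j$ in turn. By the Riemann–Lebesgue lemma, each oscillation can be made arbitrarily small in the weak topology, while it raises $J$ by nearly $\tfrac12|v|^2\int A_j^2\,d\gamma$. The sum of these gains is at least a positive constant depending only on $\eta$, $r$ and $d$.

Every neighbourhood of our point thus contains two strict triples whose values of $J$ differ by a fixed amount. This contradicts continuity.

**Conclusion.** By Stone–Weierstrass, choose a real trigonometric polynomial $\tilde\omega$ within $\varepsilon/2$ of $\omega_0$ on $D$. For small $\delta>0$, it forms a strict triple with
$$\tilde p(u)=(1/m,\dots,1/m)+\delta u(e_1-e_2).$$
Choose a point of continuity $(f,\omega,p)$ so close to this triple that $|\omega-\omega_0|<\varepsilon$ on $D$, that $p_1'>0$ on the interval $\omega(D)$, and that $p(\omega(0))$ has positive entries. Define $\varphi$ by $f=e_\varphi$. The identity $Tf=p\circ\omega$ gives properties 1 and 2.

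For the last assertion, take two disjoint closed balls in the interior of $D$. Let $\omega_0$ equal one at their centres and zero outside them, and take $\varepsilon=1/4$. Since $m\ge3$, $\varphi$ is not a function of a bit.

Suppose that $\varphi$ were a function of a geometric $q$. Then $p_1\circ\omega$ would be constant on the level sets of $q$. So would $\omega$, because these sets are connected and $p_1$ is analytic and nonconstant. The level sets through the two centres would thus be confined to the two balls. But bounded level sets of $q$ are concentric spheres or their centre, and two of these cannot lie in disjoint balls. ∎
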